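# Sharp sample-size comparisons of Tobit analysis with deletion, dichotomization and substitution for Gaussian covariates of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responses below a detection limit are often deleted, dichotomized or replaced by a substitute. Chen et al. (2016) expected a Tobit analysis to be more powerful when covariates outnumber observations, and left the proof open. We compare the best procedures of each kind. We assume normal covariates with known distribution, a normal latent response with known mean and variance, and a fixed censoring rate and $R^2<1$. The dimension and the set of candidate coefficient vectors are arbitrary, and the coefficients need not be estimable.

Each treatment of the undetected values has an explicit information curve $J$ on $[0,R]$. We prove that $n$ observations recorded in one way carry, up to $o(n)$, as much information about every feature of the coefficients, under every prior, as $\kappa n$ observations recorded in another way if and only if $J_1\ge\kappa J_2$ throughout. The same ratio is the sharp exchange rate for the maximin power to detect a weak covariate, at any significance level. A Tobit analysis therefore saves a fixed fraction of the sample relative to deletion, dichotomization, and least squares after substituting the limit. Relative to the best substitution, it saves a fixed fraction if the response can be predicted from a proportionally smaller sample, and nothing if it cannot be predicted from a proportionally larger one.

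**Keywords and phrases:** Comparison of experiments, Detection limit, High-dimensional Tobit model, Maximin power, Relative efficiency.

## 1. INTRODUCTION

An assay of antibody neutralization reports a titer only when it exceeds a detection limit. In the HIV study of Chen, Ma, Kobie, Rosenberg, Sanz and Liang [1], a third of the 42 titers were undetected, and the aim was to find which of 59 covariates were associated with the titer. Three shortcuts are common for such data: (a) dropping the subjects with undetected values, (b) keeping only the indicator of detection, and (c) filling in a value and applying least squares. Chen et al. instead fitted a penalized Tobit model [2]. They expected this to increase power, but judged a theoretical justification to be very difficult and perhaps impossible. They also asked about other substitutes, including half the limit and random draws from the left tail.

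With few covariates, the question is settled by comparing Fisher informations at the true parameter. That argument fails when the coefficients cannot be estimated consistently. Maximum likelihood can then lose to least squares [3]. The treatment of the undetected values also affects how much of the regression is learned, and this amount can jump as the sample grows.

Earlier work addresses parts of the problem. Müller and van de Geer [4] and Jacobson and Zou [5] proved error bounds for penalized censored regression in regimes where estimation is consistent. For normal covariates, Goldberger [6] and Greene [7] showed that deletion and substitution rescale the least squares slope. Thrampoulidis, Abbasi and Hassibi [8] found the error of the LASSO with a nonlinearly transformed response. Javanmard and Montanari [9] bounded the minimax power in sparse linear models by an oracle argument, while Katsevich and Ramdas [10] and Wang and Janson [11] computed the power of particular tests.

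The closest work is that of Barbier, Krzakala, Macris, Miolane and Zdeborová [12]. They proved a variational formula for the mutual information in generalized linear models with independent, identically distributed coefficients and dimension proportional to the sample size. Functions equivalent to our information curves appear in their formula.

In this paper we show that, for normal covariates with known distribution, these curves decide the comparison for all priors, all parameter sets with a given $R^2$, and all dimensions. The proof exchanges observations of one kind for observations of another, and never evaluates either experiment. This gives a necessary and sufficient condition for an asymptotic version of the "less noisy" ordering of Körner and Marton [13]. From it we derive sharp sample-size comparisons of power, which answer the question of Chen et al. for the best procedures of each kind. We do not claim that their adaptive LASSO is itself optimal.

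Three of our tools are borrowed. The normal approximation to the predictive law of a new observation was used by Reeves and Pfister [14]. Weak side information that shrinks posterior covariances goes back at least to Montanari [15]. The use of reverse hypercontractivity to amplify a small success probability follows Liu, van Handel and Verdú [16].

Section 2 describes the model, the competing methods and a score test. Section 3 presents the comparisons, Section 4 gives numerical values, and Section 5 contains a discussion. The formal theorems and all proofs are in the Appendices.

## 2. MODEL AND METHODS

Let the standardized latent response be

$$Z_i=\mathbf X_i^{\mathrm T}\beta+\gamma W_i+(1-R^2-\gamma^2)^{1/2}e_i,\qquad \|\beta\|=R, \tag{1}$$

where the vectors $(\mathbf X_i,W_i,e_i)\in\mathbb R^{p_n+2}$ are independent and standard normal. Here $W_i$ is the covariate under test and $\mathbf X_i$ contains the others. The response is detected if $Z_i>\tau$, which has probability $\pi=1-\Phi(\tau)$. As usual, $\phi$ and $\Phi$ are the standard normal density and distribution function.

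Normal covariates with any known mean and nonsingular covariance can be put in this form. We whiten the other covariates and let $W_i$ be the standardized residual of the tested covariate on them. Then $\gamma=0$ exactly when the tested covariate has coefficient zero.

The vector $\beta$ belongs to an arbitrary nonempty subset $\mathcal B_n$ of the sphere of radius $R$. This set absorbs the covariance matrix, together with any sparsity or other structure.

### 2.1 Recording schemes and their information curves

A *recording scheme* reports $Y_i=g(Z_i,\omega_i)$, where $\omega_i$ is independent auxiliary randomness. It retains the subject's covariates if $\chi(Y_i)=1$ and discards them if $\chi(Y_i)=0$. We call the result a *record*.

* The Tobit scheme reports $\max(Z_i,\tau)$ and retains everyone.
* Deletion reports the same response, but retains only detected subjects.
* Dichotomization reports $1\{Z_i>\tau\}$ and retains everyone.

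Any analysis of the records is allowed. Thus deletion includes truncated regression, and dichotomization includes penalized probit and logistic regression.

For $0\le r<1$, let $S\sim N(0,r^2)$ and $Z\mid S\sim N(S,1-r^2)$. One may think of $S$ as a prediction having correlation $r$ with $Z$. Define

$$\psi_r(Y,S)=\chi(Y)\,E\Big(\frac{Z-S}{1-r^2}\,\Big|\,Y,S\Big),\qquad J(r)=E\,\psi_r(Y,S)^2. \tag{2}$$

We call $J$ the *information curve*. With $A=(\tau-S)/(1-r^2)^{1/2}$, direct calculation gives

$$\begin{aligned}
J_{\rm del}(r)&=\frac{\pi}{1-r^2}+\tau\phi(\tau),\\
J_{\rm Tob}(r)&=J_{\rm del}(r)+\frac1{1-r^2}E\frac{\phi^2(A)}{\Phi(A)},\\
J_{\rm dic}(r)&=\frac1{1-r^2}E\frac{\phi^2(A)}{\Phi(A)\Phi(-A)}.
\end{aligned}\tag{3}$$

Substitution needs a separate definition, because the loss comes from analyzing the filled-in data by least squares. A *substitution rule* produces $\widetilde Y_i$ from $\max(Z_i,\tau)$ and independent randomness. A *substitution procedure* is any procedure that depends only on the sample means and cross-products of $(\mathbf X_i,W_i,\widetilde Y_i)$ within a fixed number of folds.

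This class contains best subset selection and the LASSO, adaptive LASSO and SCAD estimators, tuned by an information criterion or by five-fold cross-validation. Its curve is

$$J_{\rm sub}(r)=\frac{\theta}{1-\theta r^2},\qquad \theta=\mathrm{corr}^2(\widetilde Y,Z). \tag{4}$$

This is also the curve (2) of the *noisy linear scheme*, which reports $\theta^{1/2}Z_i+(1-\theta)^{1/2}\omega_i$ with $\omega_i$ standard normal.

### 2.2 Prediction and power

A *predictor* is a vector $\widehat b$ in the unit ball, computed from the records without using $W$. Its quality is $\widehat b^{\mathrm T}\beta$. For a unit vector, this is the correlation between $\mathbf X^{\mathrm T}\widehat b$ and $Z$ in a new subject. The minimax quality with $N$ records is

$$\rho(N)=\sup\Big\{r:\ \inf_{\beta\in\mathcal B_n}P_\beta(\widehat b^{\mathrm T}\beta\ge r)\ge\tfrac12\ \text{ for some predictor }\widehat b\Big\}. \tag{5}$$

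Consider tests based on $N$ subjects whose rejection probability at $\gamma=0$ is at most $\alpha_n$ for every $\beta\in\mathcal B_n$. The *maximin power* $\mathcal P(N)$ is the supremum, over these tests, of the worst rejection probability over $\mathcal B_n$ at $\gamma=\gamma_n$. Subscripts indicate the scheme or class of procedures.

We assume $\gamma_n\to0$ and put no restriction on $\alpha_n$. A variable selection rule is a test for each covariate, and levels such as $\alpha_n=1/p_n$ are covered.

### 2.3 A cross-fitted score test

Split the subjects into $K$ folds of equal size. For each fold, use subjects outside it to compute a unit predictor $\widehat b$ and an estimate $\widehat r$ of its quality. For subjects inside the fold, put $f_i=\psi_{\widehat r}(Y_i,\widehat r\,\mathbf X_i^{\mathrm T}\widehat b)$. Reject when

$$\frac{\sum_i f_iW_i}{(\sum_i f_i^2)^{1/2}}>z_n,\qquad z_n=\Phi^{-1}(1-\alpha_n). \tag{6}$$

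If all $f_i$ vanish, use an independent standard normal variable as the statistic. For the Tobit scheme, $f_i$ is the score of a Tobit regression on the single predictor $\mathbf X_i^{\mathrm T}\widehat b$.

The test has exact level $\alpha_n$, since the $f_i$ do not involve $W$. It is a conditional randomization test [17], of the type studied for linear models in [10].

## 3. COMPARISON OF THE METHODS

Give $\beta$ any prior on the sphere, and let $U$ be any feature of $\beta$, such as the set of active covariates. Let $D_j^N$ denote $N$ records of scheme $j$, without $W$, and let $I$ denote mutual information. Theorem A.1 states that

$$I(U;D_1^n)\ge I(U;D_2^{\kappa n})-o(n) \tag{7}$$

holds uniformly over dimensions, priors and features if and only if $J_1\ge\kappa J_2$ on $[0,R]$.

The remainder in (7) is too large to say anything directly about a single covariate. Theorems A.2 and A.3 supply that comparison. For $m\in\{\mathrm{del},\mathrm{dic},\mathrm{sub}\}$, let $\underline\kappa_m$ and $\overline\kappa_m$ be the minimum and maximum of $J_{\rm Tob}/J_m$ on $[0,R]$. For every sequence $\mathcal B_n$,

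$$\mathcal P_m(\kappa n)-o(1)\le\mathcal P_{\rm Tob}(n)\le\mathcal P_m(\kappa' n)+o(1)\quad\text{if }\kappa<\underline\kappa_m\text{ and }\kappa'>\overline\kappa_m. \tag{8}$$

Neither constant can be improved, and the test (6) achieves the first inequality. Moreover,

$$\underline\kappa_{\rm del}>1,\qquad \underline\kappa_{\rm dic}>1,\qquad \underline\kappa_{\rm sub}=J_{\rm Tob}(0)/\theta\ge1. \tag{9}$$

Up to an affine change of the response, equality in the last bound holds only when undetected values are replaced by their conditional mean $-\phi(\tau)/\Phi(\tau)$. We call this the *best substitution*. Substituting any other constant, including the limit itself, costs a fixed fraction of the sample in every problem. So does drawing from the left tail.

For the best substitution, the answer depends on whether the response can be predicted. If $\rho_{\rm Tob}(cn)$ stays away from zero for some $c<1$, the first inequality in (8) holds with some $\kappa>1$. If $\rho_{\rm Tob}(cn)\to0$ for some $c>1$, the second holds with every $\kappa'>1$.

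## 4. NUMERICAL ILLUSTRATION

Suppose half the responses are undetected, so that $\tau=0$. Put $w(r)=E[\phi^2(A)/\{\Phi(A)\Phi(-A)\}]$. Then $J_{\rm Tob}=(1+w)/\{2(1-r^2)\}$. The ratios for deletion and dichotomization are $1+w$ and $(1+w)/(2w)$, both monotone in $r$. Table 1 was obtained by quadrature, and no proof depends on it.

**Table 1.** The ratio $J_{\rm Tob}(r)/J_m(r)$ at 50% censoring.

| Method | $r^2=0$ | $r^2=0.5$ | $r^2=0.9$ |
|---|---|---|---|
| Deletion | 1.64 | 1.48 | 1.23 |
| Dichotomization | 1.29 | 1.54 | 2.72 |
| Substitution of the limit | 1.12 | 1.28 | 2.84 |
| Random draw from the left tail | 1.22 | 1.47 | 3.64 |
| Best substitution | 1.00 | 1.07 | 1.97 |

For example, when $R^2=0.5$, the best analysis after deletion needs between 48% and 64% more subjects than the best Tobit analysis, whatever the dimension and sparsity. For dichotomization the range is 29% to 54%. At this censoring rate, random imputation from the left tail is worse than substituting the limit.

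## 5. DISCUSSION

In fixed dimension, the relative efficiency is the single number $J_1(R)/J_2(R)$. In arbitrary dimension, the whole curve matters, because the part of the regression that has not been learned acts as additional normal error. Our results show that the extremes of $J_1/J_2$ are the exact limits of the relative efficiency. Theorems A.1 and A.2 apply to any scheme satisfying (A3) below, for instance one with bounded, recorded detection limits that vary independently across subjects.

There are three limitations. First, normality of the covariates is used throughout, and every competing procedure knows their distribution and the mean and variance of the latent response. Second, the optimal predictors need not be computable in polynomial time. The proof of Lemma A.8 does give a power guarantee for (6) with any chosen predictor, including a penalized Tobit estimator, in terms of its quality. Third, (8) concerns each covariate separately. We do not compare the probabilities of recovering the entire active set without error.

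## APPENDICES

### A.1 Initial statements

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathrm{KL}$ for Kullback–Leibler divergence. Sample sizes $N$ are of order $n$ and are rounded down when necessary. All procedures may be randomized, and $a_n\ll b_n$ means $a_n=o(b_n)$.

For $\|b\|<1$, let $P_b$ be the law of $(\mathbf X,Z)$ when $\mathbf X$ is standard normal and $Z\mid\mathbf X\sim N(\mathbf X^{\mathrm T}b,1-\|b\|^2)$. Put $\sigma^2=1-R^2$. Model (1) can equivalently be generated as

$$Z_i=\mathbf X_i^{\mathrm T}\beta+\sigma\varepsilon_i,\qquad W_i=(\gamma/\sigma)\varepsilon_i+(1-\delta)^{1/2}G_i,\qquad\delta=\gamma^2/\sigma^2,$$

with $\mathbf X_i,\varepsilon_i,G_i$ independent and standard normal. Let $D$ be the $N$ records without $W$. Its law does not depend on $\gamma$. Put

$$\xi_i=\frac{\chi(Y_i)\varepsilon_i}{\sigma\sqrt N},\qquad h=\gamma\sqrt N .$$

Then $E\|\xi\|^2\le\sigma^{-2}$. A test sees $W_i$ only for retained subjects, so we may take

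$$\mathbf W=h\xi+(1-\delta)^{1/2}\mathbf G. \tag{A.1}$$

We often use the following consequence of the data processing inequality, valid for any event $\mathcal E$:

$$P(\mathcal E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log\{1/Q(\mathcal E)\}}. \tag{A.2}$$

### A.2 Assumptions

**(A1)** Model (1) holds, with $R\in(0,1)$ and $\tau$ fixed and known.

**(A2)** The dimension $p_n$ is arbitrary, and $\mathcal B_n$ is any nonempty subset of the sphere of radius $R$.

**(A3)** Each scheme is fixed and has $J(0)>0$. The function $\psi_r(y,u)$ has a version that is continuous in $(r,u)\in[0,1)\times\mathbb R$. For $r$ in a compact subset of $[0,1)$, it is bounded in absolute value by $b(y)+C|u|$, where $Eb(Y)^4<\infty$.

**(A4)** $0\le\gamma_n\to0$ and $0<\alpha_n<1$.

**(A5)** The substitution rule is fixed, $E\widetilde Y^4<\infty$ and $\mathrm{corr}(\widetilde Y,Z)>0$. The folds are prespecified, fixed in number, and of equal size up to rounding.

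*Remark.* The Tobit, deletion, dichotomization and noisy linear schemes satisfy (A3). Their scores are linear functions or inverse Mills ratios. No condition relates $p_n$ to $n$, and no sparsity, irrepresentable or partial orthogonality condition is imposed.

### A.3 Preliminary lemmas

Assumptions (A1)–(A4) are in force. Lemmas A.1–A.3 suffice for Theorem A.1. The remaining lemmas connect information with prediction and power.

**Lemma A.1.** *The curve $J$ is continuous and nondecreasing on $[0,1)$. The divergence of one record under $P_b$ from one record under $P_0$ is $\Psi(\|b\|^2)$, where*

$$\Psi(q)=\frac12\int_0^qJ(\sqrt u)\,du .$$

*Proof.* Continuity follows from (A3) by dominated convergence.

Let $(S_q)$ be a Brownian motion with $S_1=Z$. Given $(Z,\omega)$, the process $(Z-S_q)/(1-q)$ is a martingale. Given $Y$, its projection $\psi_{\sqrt q}(Y,S_q)$ is therefore also a martingale, so $J$ is nondecreasing.

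The law of $Y$ does not depend on $b$. Given $Y$, only the component of $\mathbf X$ along $b$ differs from a standard normal. With $q=\|b\|^2$, the divergence is thus

$$E\big[\chi(Y)\,\mathrm{KL}\{\mathrm{law}(S_q\mid Y)\,\|\,N(0,q)\}\big].$$

Given $Y$, the process $S$ has drift $E\{(Z-S_u)/(1-u)\mid Y,S_u\}$, and its likelihood ratio on $[0,q]$ depends only on $S_q$. By Girsanov's theorem, the inner divergence is half the expected integral of the squared drift. This is Föllmer's entropy formula [18], and it gives $\Psi(q)$. □

**Lemma A.2.** *Fix an integer $k$ and $R'<1$. Let $\nu$ be a distribution on $\{\|b\|\le R'\}$ with mean $m$ and covariance $C$. As $\|C\|\to0$, uniformly in the dimension and in $\nu$:*

*(i) the total variation distance between $\int P_b^k\,\nu(db)$ and $P_m^k$ tends to zero;*

*(ii) the divergence of $k$ records under this mixture from $k$ records under $P_0$ is $k\Psi(\|m\|^2)+o(1)$.*

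*Proof.* With $H_j$ the orthonormal Hermite polynomials, Mehler's formula gives

$$\frac{dP_b}{dP_0}=\sum_{j\ge0}\|b\|^jH_j(Z)H_j(\mathbf X^{\mathrm T}b/\|b\|).$$

Two such ratios therefore have inner product $(1-b^{\mathrm T}b')^{-1}$ in $L^2(P_0)$. Let $L$ and $L'$ be the densities of the mixture and of $P_m^k$ relative to $P_0^k$. For independent $b,b'\sim\nu$,

$$\|L-L'\|_{L^2}^2=E\big\{(1-b^{\mathrm T}b')^{-k}-2(1-b^{\mathrm T}m)^{-k}+(1-\|m\|^2)^{-k}\big\}.$$

Both $b^{\mathrm T}b'$ and $b^{\mathrm T}m$ have mean $\|m\|^2$ and variance at most $\|C\|^2+2\|C\|$. The right side tends to zero, which proves (i).

Passing to records replaces $L,L'$ by conditional expectations, and this contracts $L^2$ norms. Finally,

$$|L\log L-L'\log L'|\le C_0\{|L-L'|^{1/2}+|L-L'|(L+L')\}$$

for an absolute constant $C_0$, and $L,L'$ are bounded in $L^2$. Part (ii) follows from Lemma A.1. □

Let $v$ be a random vector with finite fourth moments and $E\|v\|^2\le B$. Let $D$ be any data, and put $\zeta_\lambda=\sqrt\lambda\,v+g$ with $g$ independent and standard normal. Write $M(\lambda)=E\|v-E(v\mid D,\zeta_\lambda)\|^2$. We use the known identities [19, 20]

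$$I(v;\zeta_\lambda\mid D)=\frac12\int_0^\lambda M(u)\,du,\qquad M'(\lambda)=-E\|\mathrm{Cov}(v\mid D,\zeta_\lambda)\|^2. \tag{A.3}$$

A *probe of $v$ of strength $\Lambda$* is a pair $(\lambda,\zeta_\lambda)$, with $\lambda$ independent and uniform on $[\Lambda,2\Lambda]$.

**Lemma A.3.** *Let $F$ consist of $D$ and such a probe.*

*(i) $E\|\mathrm{Cov}(v\mid F)\|^2\le B/\Lambda$. Hence every $f$ in the unit ball computed from $F$ satisfies $E[f^{\mathrm T}\{v-E(v\mid F)\}]^2\le(B/\Lambda)^{1/2}$.*

*(ii) The probe adds at most $B\Lambda$ to the mutual information about $v$. The joint law has divergence at most $B\Lambda$ from the law in which $\zeta_\lambda$ is replaced by pure noise $g$.*

*Proof.* For (i), integrate the second identity in (A.3) and use $0\le M\le B$. For (ii), use the first identity and the fact that a normal shift by $\sqrt\lambda\,v$ has divergence $\lambda\|v\|^2/2$. □

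**Lemma A.4.** *Suppose a predictor based on $N$ records has quality at least $r_n$ with probability at least $e^{-a_n}$ for every $\beta\in\mathcal B_n$, where $a_n=o(n)$. Then some predictor based on $N+o(n)$ records has quality at least $r_n-o(1)$ with probability tending to one, uniformly on $\mathcal B_n$.*

*Proof.* We may assume $a_n\ge1$. Let $s(D)\in[0,1]$ be the conditional success probability of the given predictor, and put $q=(a_n/n)^{1/2}$. Let $T_bs(D)$ be the expectation of $s$ after each record is independently replaced, with probability $q$, by a fresh record from $P_b$.

Reverse hypercontractivity for product measures [21], in the form used in [16, Section 2.3], states that

$$E_\beta\log T_\beta s\ge q^{-1}\log E_\beta s^q .$$

The right side is at least $-a_n/q$. The likelihood ratio of one record under $P_\beta$ to one under $P_0$ has second moment at most $\sigma^{-2}$, by the proof of Lemma A.2. The Cauchy–Schwarz inequality therefore gives

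$$(T_\beta s)^2\le(1-q+q\sigma^{-2})^N\,T_0s .$$

It follows that

$$E_\beta(-\log T_0s)\le2a_n/q+Nq/\sigma^2=O\{(na_n)^{1/2}\}.$$

Choose $(na_n)^{1/2}\ll L\ll N'\ll n$. By Markov's inequality, $T_0s\ge e^{-L}$ with probability tending to one. Replacement by records from $P_0$ can be simulated without knowing $\beta$. Repeat it $\lceil e^{2L}\rceil$ times and apply the given predictor each time. With probability tending to one, some candidate has quality at least $r_n$.

Use $N'$ further records to estimate the quality of each candidate $b$ by

$$\frac1{N'J(0)}\sum_i\psi_0(Y_i,0)\,\mathbf X_i^{\mathrm T}b. \tag{A.4}$$

This is unbiased, since $E(\mathbf X\mid Z)=\beta Z$ and $E\{\psi_0(Y,0)Z\}=J(0)$. Its summands are products of sub-Gaussian variables. Bernstein's inequality and $L\ll N'$ show that the estimates are uniformly consistent over the candidates. Select the candidate with the largest estimate. □

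**Lemma A.5.** *If $\limsup\rho(cN)<r$ for some $c>1$, there are priors on $\mathcal B_n$ and a constant $c_0>0$ such that, for large $n$, every predictor based on $N$ records satisfies*

$$P(\widehat b^{\mathrm T}\beta\ge r)\le e^{-c_0n}. \tag{A.5}$$

*Proof.* Take a finite $n^{-1}$-net of $\mathcal B_n$. Let $s_n$ be the maximin probability, over the net, of reaching quality $r$.

Suppose $-\log s_n=o(n)$ along a subsequence. Lemma A.4 then gives quality $r-o(1)$ on the net with probability tending to one, using fewer than $cN$ records. This extends to $\mathcal B_n$, because $\mathrm{KL}(P_\beta\|P_{\beta'})=\|\beta-\beta'\|^2/(2\sigma^2)$. It contradicts the hypothesis, so $s_n\le e^{-c_0n}$ eventually.

The attainable vectors of success probabilities on the net form a convex set. The finite-dimensional minimax theorem supplies a prior whose optimal success probability is $s_n$. □

The next lemma shows that a bound on predicting the response also limits how well the error vector $\xi$ can be approximated, even by a long list.

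**Lemma A.6.** *Suppose the priors satisfy (A.5) with $r<1$, and put $a=J(r)^{1/2}$. Every list $f_1,\ldots,f_{M_n}$ in the unit ball of $\mathbb R^N$, computed from $D$ with $\log M_n=o(n)$, satisfies*

$$\max_lf_l^{\mathrm T}\xi\le a+o_P(1). \tag{A.6}$$

*Proof.* Choose $\log(2M_n)\ll\Lambda\ll n$. Let $F$ consist of $D$, a probe $(\lambda,\zeta)$ of $\xi$, and an independent probe of $\beta$, both of strength $\Lambda$.

Select the member of the list that maximizes $f_l^{\mathrm T}\zeta$. Its inner product with $\xi$ is within $O_P[\{\log(2M_n)/\Lambda\}^{1/2}]$ of the maximum. By Lemma A.3(i), that inner product is at most $\|E(\xi\mid F)\|+o_P(1)$. Writing $u_i=\sqrt N\,E(\xi_i\mid F)$, it remains to prove

$$N^{-1}\sum_{i=1}^Nu_i^2\le J(r)+o_P(1). \tag{A.7}$$

Fix $k$. Obtain $F_k$ from $F$ by removing the first $k$ records and $\zeta_1,\ldots,\zeta_k$. Put $m=E(\beta\mid F_k)$. Lemma A.3 gives $E\|\mathrm{Cov}(\beta\mid F_k)\|^2\to0$.

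If both probes were pure noise, $m/\|m\|$ would be a predictor covered by (A.5); here and below $0/0=0$. Replacing the probes costs divergence $O(\Lambda)=o(n)$. By (A.2), the probability that $m^{\mathrm T}\beta/\|m\|\ge r$ tends to zero. Lemma A.3(i) then yields

$$\|m\|\le r+o_P(1). \tag{A.8}$$

Introduce $V_i=\varepsilon_i/2+(\sqrt3/2)G_i'$, with $G_i'$ independent standard normal variables. Given $\beta$, the pair $((\mathbf X_i,V_i),Z_i)$ has law $P_{(\beta,\sigma/2)}$, and

$$u_i=(2/\sigma)\chi(Y_i)E(V_i\mid F).$$

Let $P$ be the joint law of $(F,V_1,\ldots,V_k)$. Define another law $Q$ as follows. Keep the law of $F_k$, draw the first $k$ subjects independently from $P_{(m,\sigma/2)}$, and let $\zeta_1,\ldots,\zeta_k$ be pure noise. Lemma A.2(i) and $E\lambda\xi_i^2=O(\Lambda/n)$ show that the total variation distance between $P$ and $Q$ tends to zero. Under $Q$,

$$(2/\sigma)\chi(Y_i)E_Q(V_i\mid F)=\psi_{\|m\|}(Y_i,\mathbf X_i^{\mathrm T}m)=:\widetilde u_i .$$

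We claim that $u_i-\widetilde u_i\to0$ in probability. Let $p,q$ be the densities of $F$ under $P,Q$ relative to a common measure. Put $s=pE_P(V_i\mid F)$ and $t=qE_Q(V_i\mid F)$. Since $V_i$ is standard normal under both laws, $\int|p-q|+\int|s-t|\to0$. The claim follows from tightness of $t/q$ and the inequality

$$p\,|s/p-t/q|\le|s-t|+|t/q|\,|p-q| .$$

Under $Q$, given $F_k$, the variables $\widetilde u_i^2$ are independent, with mean $J(\|m\|)$ and variance at most $3/\sigma^4$. Also $E_Pu_i^4\le3/\sigma^4$, so the $u_i^2$ are uniformly integrable. Together with (A.8) and Lemma A.1, these facts give

$$\limsup_nE\Big\{k^{-1}\sum_{i\le k}u_i^2-J(r)\Big\}_+\le\frac{\sqrt3}{\sigma^2\sqrt k}.$$

The $u_i$ are exchangeable. By Jensen's inequality, the same bound holds for the average over all $N$ subjects. Letting $k\to\infty$ proves (A.7). □

**Lemma A.7.** *Let $(D,\xi)$ be any random pair such that $\xi\in\mathbb R^N$ has finite fourth moments, $E\|\xi\|^2\le B$, and (A.6) holds for all lists with $\log M_n=o(n)$. Consider a test based on $(D,\mathbf W)$ that has level $\alpha_n$ when $\mathbf W$ is independent standard normal. For every $\eta>0$, its power under (A.1) is at most $\Phi\{h(a+\eta)-z_n\}+o(1)$.*

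*Proof.* Choose $1+h^2\ll\Lambda\ll L\ll n$. Let $F$ consist of $D$ and a probe of $\xi$ of strength $\Lambda$. Put $\bar\xi=E(\xi\mid F)$ and $f=\bar\xi/\|\bar\xi\|$.

We first bound $\|\bar\xi\|$. Let $f'$ be the same function as $f$, evaluated with a pure-noise probe. For $\epsilon>0$, put

$$s(D,\xi)=P(f'^{\mathrm T}\xi>a+\epsilon\mid D,\xi).$$

Applying (A.6) to $\lceil e^{2L}\rceil$ conditionally independent copies of $f'$ shows that $P(s\ge e^{-L})\to0$. The event $\{f^{\mathrm T}\xi>a+\epsilon,\ s<e^{-L}\}$ has probability at most $e^{-L}$ under the pure-noise law. By (A.2), its true probability is at most $(B\Lambda+\log2)/L\to0$. Lemma A.3(i) now gives $\|\bar\xi\|\le a+o_P(1)$. In particular, the event $\mathcal E=\{\|\bar\xi\|\le a+\eta/2\}$ has probability tending to one.

Let $P$ be the law of $(F,\mathbf W)$ under (A.1). Let $Q$ give $F$ the same law, with $\mathbf W\mid F\sim N(h\bar\xi,\mathbf I)$. Expanding the normal log-density gives

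$$\mathrm{KL}(P\|Q)=\frac{h^2}2EM(\lambda)-I(\xi;\mathbf W\mid F)+\frac N2\{-\delta-\log(1-\delta)\}.$$

Raising the noise variance from $1-\delta$ to one can only reduce the mutual information. By (A.3), that information is therefore at least $h^2EM(\lambda+h^2)/2$. Averaging over $\lambda$ gives

$$\mathrm{KL}(P\|Q)\le\frac{Bh^4}{2\Lambda}+O(h^4/n)=o(h^2).$$

Apply the Neyman–Pearson lemma given $F$. The map $\alpha\mapsto\Phi\{c+\Phi^{-1}(\alpha)\}$ is concave for $c\ge0$, so

$$Q(\text{reject},\ \mathcal E)\le\Phi\{h(a+\eta/2)-z_n\}.$$

We finish along subsequences. If $h$ is bounded, Pinsker's inequality transfers this bound to $P$. If $h\to\infty$ and $z_n\le h(a+3\eta/4)$, the asserted bound tends to one. If $h\to\infty$ and $z_n>h(a+3\eta/4)$, the last display is at most $\exp(-h^2\eta^2/32)$. Then (A.2) shows that the power tends to zero. □

**Lemma A.8.** *Let $0\le r\le R$, $\eta>0$ and $h=\gamma_n\sqrt N$.*

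*(a) If $\limsup\rho(cN)\le r$ for some $c>1$, then*

$$\mathcal P(N)\le\Phi[h\{J(r)^{1/2}+\eta\}-z_n]+o(1).$$

*(b) If $\liminf\rho(cN)\ge r$ for some $c<1$, then a test of the form (6) has power at least*

$$\Phi[h\{J(r)^{1/2}-\eta\}-z_n]-o(1),$$

*uniformly on $\mathcal B_n$.*

*Proof.* For (a), apply Lemmas A.5–A.7 with a slightly larger $r$, and use continuity of $J$. The worst power is at most the average power under the prior.

For (b), if $r=0$ take $\widehat r=0$. Otherwise choose $K$ with $1-1/K>c$. Outside fold $j$ there are enough subjects to apply Lemma A.4. After normalization, we obtain a unit predictor of quality $r_j\ge r-o_P(1)$. Estimate $r_j$ by (A.4) on $\lceil\sqrt n\rceil$ further subjects outside the fold, and truncate the estimate to $[0,R]$.

If $S=r_j\mathbf X^{\mathrm T}\widehat b$, then $E(\varepsilon/\sigma\mid Z,S)=(Z-S)/(1-r_j^2)$. Hence, by (A3), both $f_i^2$ and $f_i\varepsilon_i/\sigma$ have conditional mean $J(r_j)+o_P(1)$ within fold $j$. Their conditional variances are bounded. When $\widehat r=0$, the same holds with $r_j=0$. Thus, along any sequence $\beta\in\mathcal B_n$,

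$$\frac{f^{\mathrm T}\xi}{\|f\|}=\Big\{K^{-1}\sum_jJ(r_j)\Big\}^{1/2}+o_P(1)\ge J(r)^{1/2}-o_P(1). \tag{A.9}$$

By (A.1), the statistic in (6) equals $hf^{\mathrm T}\xi/\|f\|$ plus an independent $N(0,1-\delta)$ variable. Since $\delta\to0$, (b) follows. □

### A.4 Comparison of recording schemes

For two schemes, put

$$\kappa_0=\min_{0\le r\le R}\frac{J_1(r)}{J_2(r)} .$$

**Theorem A.1** (*Information about any feature*). *Suppose (A1) and (A3) hold, and let $\kappa>0$. Then*

$$\sup\big\{I(U;D_2^{\kappa n})-I(U;D_1^n)\big\}=o(n)$$

*if and only if $\kappa\le\kappa_0$. The supremum is over all dimensions and all joint laws of $(U,\beta)$ with $\|\beta\|=R$, the records being independent of $U$ given $\beta$.*

The next theorem turns this ordering into statements about prediction and about individual covariates.

**Theorem A.2** (*Prediction and power*). *Suppose (A1)–(A4) hold. If $0<\kappa<\kappa_0$, then*

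*(a) $\rho_1(n)\ge\rho_2(\kappa n)-o(1)$;*

*(b) $\mathcal P_1(n)\ge\mathcal P_2(\kappa n)-o(1)$, and a test of the form (6) achieves this bound.*

*If $\kappa>\kappa_0$, then (b) fails for some sequence $\mathcal B_n$, with $\gamma_n=n^{-1/2}$ and a fixed level.*

*Proof of Theorem A.1.* First suppose $\kappa=k_2/k_1\le\kappa_0$, with $k_1,k_2$ integers. Let $F$ consist of any collection of records from the two schemes and a probe of $\beta$ of strength $\sqrt n$. Put

$$m=E(\beta\mid F),\qquad m'=E(\beta\mid F,U).$$

By Lemma A.3, both conditional covariance matrices have expected squared norm at most $n^{-1/2}$. Consequently, all error terms below are uniform in the dimension, the prior, $U$ and the collection of records.

Let $A_j$ be $k_j$ new records of scheme $j$, and let $Q_j$ be their law under $P_0$. The chain rule and Lemma A.2(ii) give

$$\begin{aligned}
I(U;A_j\mid F)&=E\,\mathrm{KL}\{\mathrm{law}(A_j\mid F,U)\|Q_j\}-E\,\mathrm{KL}\{\mathrm{law}(A_j\mid F)\|Q_j\}\\
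&=k_jE\{\Psi_j(\|m'\|^2)-\Psi_j(\|m\|^2)\}+o(1).
\end{aligned}\tag{A.10}$$

The key point is that revealing $U$ cannot shorten the posterior mean, apart from a negligible error. Indeed,

$$\|m'\|^2-\|m\|^2\ge2m^{\mathrm T}(m'-m),\qquad E\{m^{\mathrm T}(m'-m)\}^2\le E\{m^{\mathrm T}(\beta-m)\}^2=o(1).$$

By Lemma A.1, the function $H=\Psi_1-\kappa\Psi_2$ is nondecreasing and Lipschitz on $[0,R^2]$. Therefore

$$I(U;F,A_1)-I(U;F,A_2)=k_1E\{H(\|m'\|^2)-H(\|m\|^2)\}+o(1)\ge-o(1). \tag{A.11}$$

Start with $\kappa n$ records of scheme 2 and the probe. Exchange them, $k_2$ at a time, for $k_1$ records of scheme 1. There are $O(n)$ exchanges, and by (A.11) each loses at most $o(1)$ information about $U$. Removing the probe at the end loses at most $\sqrt n$.

This proves sufficiency for rational $\kappa$. A single record of scheme $j$ adds at most $\Psi_j(R^2)$ to the information. Rounding is therefore harmless, and an irrational $\kappa$ can be approximated from below.

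Conversely, let $\kappa>\kappa_0$. There are $0\le q_0<q_1\le R^2$ with

$$\Psi_1(q_1)-\Psi_1(q_0)<\kappa\{\Psi_2(q_1)-\Psi_2(q_0)\}.$$

Take

$$\beta=\sqrt{q_0}\,v_0+\sqrt{q_1-q_0}\,v_1+\sqrt{R^2-q_1}\,v_2,\qquad U=v_1 .$$

Here $v_0$ is a fixed unit vector. The vectors $v_1,v_2$ are independent and uniform on the unit spheres of two $d$-dimensional subspaces, orthogonal to each other and to $v_0$. For fixed $N$ and $d\to\infty$, Lemma A.2(ii) gives

$$I(U;D_j^N)\to N\{\Psi_j(q_1)-\Psi_j(q_0)\}.$$

The supremum in the theorem is thus at least a positive multiple of $n$ for large $n$. □

*Proof of Theorem A.2.* Suppose (a) fails. Along a subsequence, there are $r,r'$ with

$$\lim\rho_1(n)<r<r'<\lim\rho_2(\kappa n).$$

Choose $c>1$ with $c\kappa<\kappa_0$, and put $N=n/c$. Let $D_1$ be $N$ records of scheme 1, and let $D_2$ be $\kappa_0N$ records of scheme 2. Give $\beta$ the prior of Lemma A.5 for $D_1$.

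For a small fixed $\epsilon>0$, take $U=\sqrt{\epsilon n}\,\beta+g$. Let $M_j(\lambda)$ be the error in (A.3) for estimating $\beta$ from $(D_j,\zeta_\lambda)$. Since $I(U;\beta)=I(U;D_j)+I(U;\beta\mid D_j)$,

$$I(U;D_2)-I(U;D_1)=\frac12\int_0^{\epsilon n}\{M_1(\lambda)-M_2(\lambda)\}\,d\lambda. \tag{A.12}$$

Lemma A.4 gives a predictor $\widehat b$ based on $D_2$ with quality at least $r'-o_P(1)$. Using $r'\widehat b$ to estimate $\beta$ shows that $M_2(\lambda)\le R^2-r'^2+o(1)$.

For $\lambda\le\epsilon n$, put $m=E(\beta\mid D_1,\zeta_\lambda)$ and $f=m/\|m\|$. Replacing $\zeta_\lambda$ by pure noise costs divergence at most $\epsilon n/2$. By (A.2) and (A.5), $P(f^{\mathrm T}\beta\ge r)\le\epsilon/c_0$ for large $n$. Jensen's inequality then gives

$$R^2-M_1(\lambda)=E\|m\|^2\le E(f^{\mathrm T}\beta)_+^2\le r^2+\epsilon/c_0 .$$

If $\epsilon<c_0(r'^2-r^2)$, the right side of (A.12) is eventually at least a positive multiple of $n$. This contradicts Theorem A.1 and proves (a).

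For (b), choose $c>1$ with $c^2\kappa<\kappa_0$. Pass to a subsequence along which $\rho_2(c\kappa n)\to r$. Part (a), applied at sample size $n/c$, gives $\liminf\rho_1(n/c)\ge r$. Apply Lemma A.8(b) to scheme 1 and Lemma A.8(a) to scheme 2. Part (b) follows because, for small $\eta$,

$$J_1(r)^{1/2}-\eta>\kappa^{1/2}\{J_2(r)^{1/2}+\eta\}.$$

For sharpness, let $r$ minimize $J_1/J_2$. Take $p_n/n\to\infty$ and

$$\mathcal B_n=\{rv_0+(R^2-r^2)^{1/2}v:\ v\perp v_0,\ \|v\|=1\}.$$

The predictor $v_0$ has quality $r$. Under the uniform prior, the projection of $v$ on the span of $v_0$ and the $O(n)$ covariate vectors is $o_P(1)$. The remainder of $v$ is uniformly oriented in the orthogonal complement, even given the complete data. No predictor can therefore exceed quality $r+o_P(1)$.

It follows that $\rho_j(cn)\to r$ for every $c>0$. With $\gamma_n=n^{-1/2}$ and $z_n=z$, Lemma A.8 gives

$$\mathcal P_1(n)\to\Phi\{J_1(r)^{1/2}-z\},\qquad \mathcal P_2(\kappa n)\to\Phi[\{\kappa J_2(r)\}^{1/2}-z].$$

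The second limit is larger when $\kappa>\kappa_0$. □

### A.5 Substitution and the advantage of the Tobit scheme

Substitution procedures are handled by a random rotation of the sample, a device used in another setting by Brennan and Bresler [22]. Write $\rho_{\rm sub}$ for the quantity (5) in the noisy linear scheme with the same $\theta$.

**Lemma A.9.** *Under (A5), Lemma A.8 holds for substitution procedures, with $J_{\rm sub}$ and $\rho_{\rm sub}$. In part (b), the test is applied to a randomly rotated sample.*

*Proof.* First take one fold. Let $\mathbb X$ be the design matrix. For a vector $v$, let $v^\circ$ be $v$ centered and scaled to unit length, with an arbitrary centered unit vector used if $v$ is constant.

Let $(\mathbb X',\mathbf Z',\mathbf y)$ be a sample from the noisy linear scheme, independent of the original sample given $\beta$. Decompose

$$\mathbf Z=\bar Z\mathbf 1+a\widetilde{\mathbf Y}^\circ+bv,\qquad \mathbf Z'=\bar Z'\mathbf 1+a'\mathbf y^\circ+b'v',$$

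where $b,b'\ge0$, the vectors $v,v'$ have unit length, and each decomposition is orthogonal. Both sample correlations equal $\theta^{1/2}+O_P(N^{-1/2})$, and $\theta<1$. Thus $\sqrt N(\bar Z-\bar Z')$, $a-a'$ and $b-b'$ are $O_P(1)$.

Choose $O$ uniformly among orthogonal matrices that fix $\mathbf 1$ and send $(\widetilde{\mathbf Y}^\circ,v)$ to $(\mathbf y^\circ,v')$. The latter pair is uniformly oriented. Hence $O$ is uniform among orthogonal matrices fixing $\mathbf 1$, and is independent of the original sample. Also

$$\|O\mathbf Z-\mathbf Z'\|=O_P(1). \tag{A.13}$$

The vectors $O\widetilde{\mathbf Y}$ and $\mathbf y$ differ only in their means and centered lengths. These two numbers for $\widetilde{\mathbf Y}$ are independent of the noisy linear sample. The two numbers for $\mathbf y$ are independent of the original sample and of $O$. Either pair can therefore be supplied by randomization.

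Condition on $\beta,\mathbf Z,\widetilde{\mathbf Y},\mathbf Z',\mathbf y$ and $O$. The matrices $O\mathbb X$ and $\mathbb X'$ then have independent normal rows with covariance $\mathbf I-\beta\beta^{\mathrm T}$. Their means are $O\mathbf Z\beta^{\mathrm T}$ and $\mathbf Z'\beta^{\mathrm T}$. The second moment of their likelihood ratio is

$$\exp\big(R^2\|O\mathbf Z-\mathbf Z'\|^2/\sigma^2\big)=O_P(1).$$

By the Cauchy–Schwarz inequality, any event whose probability tends to zero retains this property when $\mathbb X'$ is replaced by $O\mathbb X$. The event may involve all the conditioning variables.

In the noisy linear sample, the vector playing the role of $\xi$ is $(\mathbf Z'-\mathbb X'\beta)/(\sigma^2\sqrt N)$. After the replacement, it differs from $O\xi$ by $o_P(1)$ in norm, by (A.13). Therefore (A.6) holds for $O\xi$ and lists computed from $(O\mathbb X,O\widetilde{\mathbf Y})$. A substitution procedure is unchanged when the whole sample is rotated by $O$, and

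$$O\mathbf W=hO\xi+(1-\delta)^{1/2}O\mathbf G .$$

Lemma A.7 gives part (a). With several folds, make the construction in each fold and use a block diagonal $O$.

In the same way, (A.9) transfers to the test (6) applied to $(O\mathbb X,O\mathbf W,\mathbf y)$. The conditional law of this rotated sample depends only on the original means and cross-products. The test is thus a randomized substitution procedure, and it gives part (b). □

**Theorem A.3** (*Superiority of the Tobit analysis*). *Suppose (A1), (A2), (A4) and (A5) hold.*

*(i) The bounds (8) hold, neither constant can be improved, and the constants satisfy (9). Equality in the last part of (9) holds only for the best substitution, up to an affine transformation.*

*(ii) Suppose $\liminf\rho_{\rm Tob}(cn)\ge r_0>0$ for some $c\in(0,1)$. Put $\kappa_1=\min_{r_0\le r\le R}J_{\rm Tob}(r)/J_{\rm sub}(r)$. Then $\kappa_1>1$, and*

$$\mathcal P_{\rm Tob}(n)\ge\mathcal P_{\rm sub}(\kappa n)-o(1)\quad\text{for }1\le\kappa<c+(1-c)\kappa_1 .$$

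*(iii) Suppose $\rho_{\rm Tob}(cn)\to0$ for some $c>1$. For the best substitution, $\mathcal P_{\rm sub}(\kappa n)\ge\mathcal P_{\rm Tob}(n)-o(1)$ for every $\kappa>1$.*

*Proof.* (i) By Lemma A.9, the proof of Theorem A.2(b) and of its sharpness remains valid when either scheme is replaced by substitution. Applying it in both directions gives (8) with sharp constants.

Formula (3) shows that $J_{\rm del}<J_{\rm Tob}$. The dichotomized score is the conditional expectation of the Tobit score given $S$ and the detection indicator. The Tobit score is nondegenerate given $S$ and detection, so $J_{\rm dic}<J_{\rm Tob}$. Continuity on $[0,R]$ gives the first two parts of (9).

Let $Y=\max(Z,\tau)$ and $\theta_*=J_{\rm Tob}(0)=\mathrm{Var}\{E(Z\mid Y)\}$. By Cauchy–Schwarz, $\theta\le\theta_*$, with equality only if $\widetilde Y$ is affine in $E(Z\mid Y)$. Put $\Delta=E(Z\mid Y)/\theta_*-S$. Using $E(S\mid Z)=r^2Z$, we find

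$$E\Delta^2=\theta_*^{-1}-r^2,\qquad E\{\Delta\,\psi_r(Y,S)\}=1 .$$

Hence $J_{\rm Tob}(r)(\theta_*^{-1}-r^2)\ge1$. This is strict for $r>0$: on the undetected event, $\Delta$ is affine in $S$ and the Tobit score is not. Since $J_{\rm Tob}$ is nondecreasing,

$$\frac{J_{\rm Tob}(r)}{J_{\rm sub}(r)}=J_{\rm Tob}(r)(\theta_*^{-1}-r^2)+J_{\rm Tob}(r)(\theta^{-1}-\theta_*^{-1})\ge\frac{\theta_*}\theta ,$$

with equality exactly at $r=0$. This completes (i) and shows that $\kappa_1>1$.

(ii) Choose $\kappa<\kappa'<\kappa''$ and $c<c'<c''<1$ such that $\kappa''=c+(c'-c)\kappa_1$. We repeat the exchange argument of Theorem A.1 for priors on $\mathcal B_n$, starting from $\kappa''n$ noisy linear records.

Exchange the first $cn+o(n)$ records for Tobit records at rate one. This is allowed because $J_{\rm Tob}\ge J_{\rm sub}$. By Lemma A.4, these Tobit records give a predictor $\widehat b$ of quality at least $r_0-o_P(1)$. At every later exchange,

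$$\|m\|\ge E(\widehat b^{\mathrm T}\beta\mid F)\ge r_0-o_P(1),$$

and likewise for $m'$. In (A.11), it is now enough that $H$ be nondecreasing on $[r_0^2,R^2]$. The remaining records can therefore be exchanged at rate $\kappa_1$. Thus $c'n$ Tobit records carry, up to $o(n)$, as much information about any $U$ as $\kappa''n$ noisy linear records.

The proof of Theorem A.2(a), with $N=c'n$, now gives

$$\rho_{\rm Tob}(c''n)\ge\rho_{\rm sub}(\kappa'n)-o(1).$$

Along a subsequence, let $\rho_{\rm sub}(\kappa'n)\to r$. Then $\liminf\rho_{\rm Tob}(c''n)\ge\max(r,r_0)$, and

$$J_{\rm Tob}\{\max(r,r_0)\}\ge\kappa_1J_{\rm sub}(r)>\kappa J_{\rm sub}(r).$$

Lemmas A.8 and A.9 prove (ii).

(iii) For the best substitution, $J_{\rm sub}(0)=J_{\rm Tob}(0)$. Apply Lemma A.8(a) to the Tobit scheme and the lower bound of Lemma A.9 to substitution, both with $r=0$. □

## REFERENCES

[1] Chen, T., Ma, S., Kobie, J., Rosenberg, A., Sanz, I., and Liang, H. Identification of significant B cell associations with undetected observations using a Tobit model. *Statistics and Its Interface* 2016; **9**:79–91.

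[2] Tobin, J. Estimation of relationships for limited dependent variables. *Econometrica* 1958; **26**:24–36.

[3] El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 2013; **110**:14557–14562.

[4] Müller, P. and van de Geer, S. Censored linear model in high dimensions. *TEST* 2016; **25**:75–92.

[5] Jacobson, T. and Zou, H. High-dimensional censored regression via the penalized Tobit likelihood. *Journal of Business & Economic Statistics* 2024; **42**:286–297.

[6] Goldberger, A. S. Linear regression after selection. *Journal of Econometrics* 1981; **15**:357–366.

[7] Greene, W. H. On the asymptotic bias of the ordinary least squares estimator of the Tobit model. *Econometrica* 1981; **49**:505–513.

[8] Thrampoulidis, C., Abbasi, E., and Hassibi, B. LASSO with non-linear measurements is equivalent to one with linear measurements. *Advances in Neural Information Processing Systems* 2015; **28**.

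[9] Javanmard, A. and Montanari, A. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Transactions on Information Theory* 2014; **60**:6522–6554.

[10] Katsevich, E. and Ramdas, A. On the power of conditional independence testing under model-X. *Electronic Journal of Statistics* 2022; **16**:6348–6394.

[11] Wang, W. and Janson, L. A high-dimensional power analysis of the conditional randomization test and knockoffs. *Biometrika* 2022; **109**:631–645.

[12] Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborová, L. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* 2019; **116**:5451–5460.

[13] Körner, J. and Marton, K. Comparison of two noisy channels. In *Topics in Information Theory*. North-Holland, 1977; 411–423.

[14] Reeves, G. and Pfister, H. D. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Transactions on Information Theory* 2019; **65**:2252–2283.

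[15] Montanari, A. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 2008; **19**:385–403.

[16] Liu, J., van Handel, R., and Verdú, S. Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning* 2019; **2**:103–163.

[17] Candès, E., Fan, Y., Janson, L., and Lv, J. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *Journal of the Royal Statistical Society, Series B* 2018; **80**:551–577.

[18] Lehec, J. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 2013; **49**:885–899.

[19] Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 2005; **51**:1261–1282.

[20] Payaró, M. and Palomar, D. P. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory* 2009; **55**:3613–3628.

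[21] Mossel, E., Oleszkiewicz, K., and Sen, A. On reverse hypercontractivity. *Geometric and Functional Analysis* 2013; **23**:1062–1097.

[22] Brennan, M. and Bresler, G. Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *Proceedings of the 32nd Conference on Learning Theory*, 2019.
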